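# The optimal scaling law of convex minimization for support recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy Gaussian measurements a convex penalty needs to recover a signed support exactly, given prior information about that support. Let the support lie in an arbitrary family $\mathcal F$ closed under taking subsets, and let $\Lambda=\log\sum_{S\in\mathcal F}|S|!$. If the squared error may be at most $D$ times the noise variance, there is a sharp threshold at $2(1+1/D)\Lambda$ measurements. Above it, one norm built from $\mathcal F$ succeeds. Below it, every convex penalty fails, even when an oracle chooses the regularization parameter. Weighted $\ell_1$ minimization attains the threshold when the prior information only limits the sparsity in each of several disjoint classes. It can be far from the threshold otherwise.

## I. Introduction

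Let a sparse vector $x^*\in\mathbb R^n$ be observed through
$$y=Ax^*+Z,\tag{1}$$
where $A=[A_1,\dots,A_n]\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $Z\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $A$. For a deterministic convex penalty $f:\mathbb R^n\to\mathbb R$, consider
$$\hat x\in\arg\min_x\ \frac1{2m}\|Ax-y\|^2+hf(x),\qquad h>0.\tag{2}$$
The goal is *support recovery*: $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$.

For $f(x)=\sum_iw_i|x_i|$ and a $k$-sparse signal, Zhang, Mitra, Huang and Michelusi [1] showed that about $2\eta k\log(n-k)$ measurements suffice. Here $\eta$ is the mean squared weight on the support divided by the smallest squared weight off it. They proposed using prior information to make $\eta$ small. We ask how far prior information can reduce the sample size, with any weights or any other convex penalty.

We describe the prior information by a family $\mathcal F$ of possible supports. It is *hereditary* if it is closed under taking subsets. The hereditary families are exactly the families of supports occurring in unions of coordinate subspaces. Put
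$$k=\max_{S\in\mathcal F}|S|,\qquad \Lambda=\log\sum_{S\in\mathcal F}|S|!\,.\tag{3}$$
Thus $e^\Lambda$ counts the *ordered* lists of distinct indices that form a possible support. We prove that $\Lambda$ is the optimal replacement for $\eta k\log(n-k)$, for every hereditary family.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Since $\Lambda\ge\log k!$, the limit $\Lambda\to\infty$ always forces $\Lambda/k\to\infty$.

## II. Main Results

For a compact convex set $K\subset\mathbb R^n$, write
$$\Omega_K(x)=\max_{u\in K}\langle u,x\rangle,\qquad \partial\Omega_K(x)=\{u\in K:\langle u,x\rangle=\Omega_K(x)\}.$$
For $S\subset[n]$, define the projection of $K$ and its fibers by
$$K_S=\{u_S:u\in K\},\qquad K(v)=\{u_{S^c}:u\in K,\ u_S=v\}\quad(v\in K_S).$$
We call $K$ *unconditional* if it is invariant under sign changes of the coordinates. If it also has nonempty interior, it is an *unconditional body*, and $\Omega_K$ is a norm. A box gives a weighted $\ell_1$ norm. The standard Gaussian measure in any dimension is $\gamma$, and $\mathbb R^\emptyset$ is a single point of mass one.

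Our first lemma says that short projections and large fibers are enough for recovery.

**Lemma 1.** *Let $x^*$ have support $S$ with $|S|\le k$, and let $p,\delta\in(0,1)$. Let $K$ be an unconditional body such that*
$$\|v\|^2\le Q\quad\text{and}\quad\gamma(K(v))\ge1-p\qquad\text{for all }v\in K_S.\tag{4}$$
*Suppose $m\ge4k/\delta^2$ and $(1-\delta)^2m>Q+\sigma^2/h^2$. Then, with probability at least $1-2p-2e^{-\delta^2m/8}$, problem (2) with $f=\Omega_K$ has a unique solution, this solution vanishes off $S$, and*
$$\|\hat x-x^*\|\le g(h):=\frac{h\sqrt Q}{(1-\delta)^2}+\sigma\,\frac{\sqrt k+\sqrt{2\log(1/p)}}{(1-\delta)\sqrt m}.\tag{5}$$

All three lemmas of this section are proved in Appendix A.

**Remark 1.** Let $(a_i)$ be a positive probability vector on $[n]$. By a union bound, the box with half-widths $w_i=\sqrt{2\log(1/(pa_i))}$ satisfies (4) with
$$Q=2\sum_{i\in S}\log(1/a_i)+2k\log(1/p).$$
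So weighted $\ell_1$ minimization pays twice the length of a *memoryless* code for the list of active indices. The next lemma realizes an arbitrary code for that list.

**Lemma 2.** *Let $\mu$ be any probability distribution on subsets of $[n]$ of size at most $k$, where $k\ge1$. Let $N\ge k$ be an integer, let $\delta\in(0,1)$, and put*
$$L(S)=\log\frac{|S|!}{\mu(S)}+k\log\frac{2eN}{k\sqrt\delta}.$$
*There is an unconditional body $K$ such that, for every $S$ with $\mu(S)>0$ and every $v\in K_S$,*
$$\frac{1-\delta}2\|v\|^2+N\log\frac1{\gamma(K(v))}\le L(S).\tag{6}$$

Inequality (6) gives (4) with $Q=2L(S)/(1-\delta)$ and $p=L(S)/N$. Lemma 1 therefore yields a scaling law for every prior.

**Theorem 1.** *Let $f=\Omega_K$ with $K$ from Lemma 2, and let $x^*$ have support $S$ with $L(S)<N$. Suppose that $m\ge4k/\delta^2$ and*
$$m>\frac{2L(S)}{(1-\delta)^3}\left(1+\frac{\sigma^2}{2h^2L(S)}\right).$$
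*Suppose also that $|x_i^*|>g(h)$ for all $i\in S$, with $Q$ and $p$ as just given. Then, with probability at least $1-2L(S)/N-2e^{-\delta^2m/8}$, the solution of (2) is unique and $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$.*

For the converse we use a generous notion of success. Fix $D\in(0,\infty)$. We say that $f$ *succeeds* on $x^*$ if, for **some** $h>0$, **some** solution of (2) satisfies
$$\operatorname{supp}\hat x\subset\operatorname{supp}x^*,\qquad\|\hat x-x^*\|^2\le D\sigma^2.\tag{7}$$
Thus $h$ may depend on $A$, $Z$ and $x^*$. A signal is *$\beta$-strong* if all its nonzero entries exceed $\beta$ in modulus.

For $v\in K_S$ and $j\notin S$, let $w_j(v)$ be half the length of the interval $\{u_j:u\in K,\ u_S=v\}$. For a box this is the weight $w_j$. Let $q(t)=\mathbb P(|\mathcal N(0,1)|>t)$. The next lemma attaches to every successful penalty a system of local weights that obey an inequality of Kraft type.

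**Lemma 3.** *Let $\mathcal F$ contain $\emptyset$ and cover $[n]$, and let $\epsilon\in(0,1)$. Suppose that, for some $\beta$, a convex $f$ succeeds with probability at least $\epsilon$ on every $\beta$-strong signal with support in $\mathcal F$. With $c=4/\sqrt\epsilon$, define $m_e$ by*
$$\frac1{m_e}=\frac1{m+c\sqrt m}+\frac{(m-k-c\sqrt m)_+}{\big(c\sqrt{mk}+(\sqrt m+\sqrt k+c)^2\sqrt D\big)^2}.\tag{8}$$
*Then there is a compact convex set $K\ne\{0\}$ containing $0$ such that*
$$\sum_{j\notin S}q\!\left(\frac{\sqrt{m_e}\,w_j(v)}{\|v\|}\right)\le C_0:=4\log\frac2\epsilon\qquad(S\in\mathcal F,\ v\in K_S,\ v\neq0).\tag{9}$$
*If $f$ is a norm, $K$ is a multiple of its dual ball.*

In the relevant range, $m_e$ is close to $m/(1+1/D)$. We can now state the main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\Lambda_0$ with the following property. Let $\mathcal F$ be any hereditary family with $\Lambda\ge\Lambda_0$, let $\sigma,D>0$, and put*
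$$m_0=2\left(1+\frac1D\right)\log\sum_{S\in\mathcal F}|S|!\,.$$

*(a) If $m\ge(1+\epsilon)m_0$, there are a norm $f$, depending only on $\mathcal F$ and $\epsilon$, and a deterministic $h$ such that the following holds. For every $\sigma\sqrt D$-strong $x^*$ with support in $\mathcal F$, with probability at least $1-\epsilon$, the solution of (2) is unique and satisfies $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$ and $\|\hat x-x^*\|^2\le D\sigma^2$.*

*(b) If $m\le(1-\epsilon)m_0$, then for every convex $f:\mathbb R^n\to\mathbb R$ and every $\beta$, there is a $\beta$-strong $x^*$ with support in $\mathcal F$ on which $f$ succeeds with probability less than $\epsilon$.*

Appendix B contains the proof.

**Remark 2.** Since $D$ is arbitrary, no finite error bound is achievable below $2(1-\epsilon)\Lambda$ measurements. For a norm with fixed $h$ and $m\ge k$, formula (10) below bounds the error in probability, independently of $x^*$, whenever the support is correct. For such estimators, $2\Lambda$ is therefore the threshold for support recovery alone.

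**Remark 3.** Wainwright [2] found the threshold $2k\log(n-k)$ for the Lasso, and [1] extended its sufficient half to weights. Other support recovery results, such as [3]–[5], analyze a given penalty. Optimal weights for noiseless recovery are studied in [6], [7]. Optimization over convex penalties is considered in [8] for noiseless uniform recovery, and in [9] for estimation error when $m$ is proportional to $n$. We know of no earlier sharp threshold for support recovery that covers all convex penalties and all hereditary families.

**Remark 4.** In model-based compressed sensing, $O(k+\log|\mathcal F|)$ measurements give stable estimation by nonconvex methods [10]. Theorem 2 shows that exact selection by one convex program also pays for the order in which the support is listed, although the signal carries no such order. The converse does not apply to procedures that threshold $\hat x$ or learn the penalty from the data.

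**Remark 5.** The body in Lemma 2 solves a variational problem, and we do not claim that it is efficiently computable in general. Also, our amplitude condition comes from a Euclidean error bound. For boxes, the coordinatewise analyses in [1], [2] allow weaker signals.

## III. Worked Examples

We evaluate the law analytically in three cases. As the proof of Theorem 2(a) shows, a body attains the threshold if it satisfies (4) on $\mathcal F$ with $Q\le(2+o(1))\Lambda$, $p\to0$ and $\log(1/p)=o(\Lambda)$.

### A. Weights are optimal for sparsity in classes

Split $[n]$ into classes of sizes $n_1,\dots,n_r$. Allow at most $k_l$ active indices in class $l$, where $1\le k_l\le n_l$, so that $k=\sum_lk_l$. With two classes this describes an imperfect support estimate, as in [11]. We have
$$\Lambda\ge\log\Big(k!\prod_l\tbinom{n_l}{k_l}\Big)\ge\sum_lk_l\log\frac{kn_l}{k_l}-k.$$
In Remark 1, take $a_i=k_l/(kn_l)$ on class $l$ and $p=k/\Lambda$. Then $Q\le(2+o(1))\Lambda$. Hence the weights
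$$w_i=\sqrt{2\log(\Lambda n_l/k_l)}\qquad(i\text{ in class }l)$$
are asymptotically optimal among **all** convex penalties. With one class, this says that no convex penalty improves on the Lasso for the family of all supports of size at most $k$.

### B. Weights are useless for shift-invariant models

Let $\mathcal F$ be hereditary and invariant under cyclic shifts, with $k=o(n)$. For any positive weights, averaging over shifts gives $S\in\mathcal F$ with $|S|=k$ and $\|w_S\|^2\ge k\|w\|^2/n$. Apply (9) at a corner of $K_S$. Since $q$ is convex and decreasing on $[0,\infty)$,
$$(n-k)\,q\!\left(\sqrt{\frac{m_en}{k(n-k)}}\right)\le C_0 .$$
Thus $m_e\ge(2-o(1))k\log n$. By (15) below, every weighted $\ell_1$ norm needs $(2-o(1))(1+1/D)k\log n$ measurements.

Now suppose that at most $k$ indices are active, all inside a cyclic window of length $2k$ with unknown position. Then $\Lambda=\log n+k\log k+O(k)$. For $k\sim\log n$ and large $D$, the optimal norm needs about $2\log n\,\log\log n$ measurements. The best weights need about $2(\log n)^2$.

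### C. Tree-shaped supports

Let $\mathcal F$ consist of the rooted subtrees, including the empty one, with at most $k$ nodes in a complete binary tree with $n\ge k$ nodes. Let $k\to\infty$. This family is not hereditary, but Appendix B covers it. There the lower bound has $\Gamma$ in place of $\Lambda$, where $e^\Gamma$ counts the lists in which parents precede their children.

Filling the levels successively, in any order within each level, gives $\Gamma\ge k\log k-O(k)$. Since $|\mathcal F|\le4^k$, we also have $\Gamma\le\Lambda\le k\log k+O(k)$. The threshold over all convex penalties is therefore
$$(2+o(1))(1+1/D)\,k\log k,$$
although $O(k)$ measurements suffice for stable estimation [10].

An explicit norm attains it. Take $\lambda=2\log k+3\log\log k$ and
$$K=\{u:\|u_T\|^2\le\lambda|T|\text{ for every rooted subtree }T\}.$$
This defines a latent group Lasso [12], and membership in $K$ can be tested by dynamic programming. For $S\in\mathcal F$ and $v\in K_S$, we have $\|v\|^2\le\lambda k$. Since $T\cap S$ is a rooted subtree, a vector $G$ lies in $K(v)$ whenever $\|G_{T\setminus S}\|^2\le\lambda|T\setminus S|$ for all $T$.

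There are at most $\binom{k+1+2b}{b}\le(e(k+3))^b$ sets $T\setminus S$ of size $b$. Also, $\mathbb P(\chi_b^2>\lambda b)\le(\lambda e^{1-\lambda})^{b/2}$. A union bound gives (4) with $p$ of order $1/\log k$.

## APPENDIX A

We use the following standard bounds [13]. For an $m\times s$ standard Gaussian matrix with $s\le m$, each of the events
$$s_{\min}<\sqrt m-\sqrt s-t,\qquad s_{\max}>\sqrt m+\sqrt s+t$$
has probability at most $e^{-t^2/2}$. The same bound holds for the event that a standard Gaussian vector in $\mathbb R^d$ has length above $\sqrt d+t$.

When $A_S$ has full column rank, we write $A_S^+=(A_S^TA_S)^{-1}A_S^T$ and $\Pi=I-A_SA_S^+$.

### A. Proof of Lemma 1

We use the primal-dual witness method of [2]. Let $\tilde x$ be the unique solution of (2) restricted to $\mathbb R^S$, where the penalty equals $\Omega_{K_S}$. Put $r=y-A_S\tilde x$ and $v=A_S^Tr/(mh)$. Optimality gives $v\in K_S$ and $\langle v,\tilde x\rangle=\Omega_{K_S}(\tilde x)$. Solving for $\tilde x$ and $r$ gives
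$$\tilde x-x_S^*=A_S^+Z-mh(A_S^TA_S)^{-1}v,\qquad r=\Pi Z+mhA_S(A_S^TA_S)^{-1}v.\tag{10}$$

Outside an event of probability at most $p+2e^{-\delta^2m/8}$, we have
$$s_{\min}(A_S)\ge(1-\delta)\sqrt m,\qquad\|Z\|\le\frac{\sigma\sqrt m}{1-\delta},\qquad\|(I-\Pi)Z\|\le\sigma\Big(\sqrt k+\sqrt{2\log(1/p)}\Big).$$
Then (10) gives $\|\tilde x-x_S^*\|\le g(h)$. The two terms of $r$ are orthogonal, so
$$\tau^2:=\frac{\|r\|^2}{m^2h^2}\le\frac{\sigma^2/h^2+Q}{(1-\delta)^2m}<1.$$

Both $r$ and $v$ depend only on $(A_S,Z)$, and $r\ne0$ almost surely. Hence $G=A_{S^c}^Tr/\|r\|$ is standard Gaussian and independent of $v$. By (4), $(v,G)\in K$ with probability at least $1-p$. In that case unconditionality and convexity give
$$u:=A^Tr/(mh)=(v,\tau G)\in K.$$
So $u\in\partial\Omega_K(\tilde x,0)$, and $(\tilde x,0)$ solves (2).

Any solution $x'$ has the same residual, by strict convexity of the loss in $Ax$. Hence $u\in\partial\Omega_K(x')$. Changing the signs of $G$ in $(v,G)\in K$, we obtain
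$$\langle v,x_S'\rangle+\sum_{j\notin S}|G_jx_j'|\le\Omega_K(x')=\langle v,x'_S\rangle+\tau\langle G,x'_{S^c}\rangle .$$
Since $\tau<1$ and every $G_j$ is nonzero almost surely, $x'_{S^c}=0$. Thus $x'=(\tilde x,0)$. ∎

### B. Proof of Lemma 2

The argument adapts two familiar combinatorial devices. One is passing to a subgraph of large minimum degree. The other is amplifying the probability of a monotone event by independent copies, as in [14].

Let $\nu$ be the law of the entry of largest modulus among $N$ independent standard Gaussians. Its density is at most $N$ times the Gaussian density. Let $\omega=\mathcal N(0,1/\delta)$. We use the same letters for the product measures and their densities.

If an unconditional convex set $C$ contains a vector, it contains every vector with coordinatewise smaller moduli. Realizing the product measure $\nu$ from $N$ independent Gaussian vectors therefore gives
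$$\nu(C)\le\gamma(C)^N.\tag{11}$$

Choose a centered cube of $\nu$-measure greater than $1/2$. On its compact convex unconditional subsets, define
$$J(K)=\nu(K)-\frac12\sum_S\mu(S)\,\omega(K_S),\qquad J(\emptyset)=0.$$
On nonempty sets, $J$ is continuous in the Hausdorff metric. By the Blaschke selection theorem it has a maximizer $K$. The cube has $J>0$, so $\nu(K)>0$ and $K$ is a body.

Fix $S$ with $\mu(S)>0$, and let $H$ be the set of $v\in K_S$ satisfying (6). The function $v\mapsto\gamma(K(v))$ is upper semicontinuous because $K$ is closed. It is log-concave because marginals of log-concave functions are log-concave [15]. Hence $H$ is compact, convex and unconditional, possibly empty. So $K'=\{u\in K:u_S\in H\}$ is an admissible competitor.

All projections of $K'$ lie inside those of $K$, and $K'_S=H$. Therefore
$$J(K')-J(K)\ge\int_{K_S\setminus H}\Big[\tfrac12\mu(S)\,\omega(v)-\nu(v)\,\nu(K(v))\Big]dv.\tag{12}$$

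Write $s=|S|$. Since $s\le k\le N$,
$$\frac{(N/\sqrt\delta)^s}{s!}\le\frac{(N/\sqrt\delta)^k}{k!}\le\Big(\frac{eN}{k\sqrt\delta}\Big)^k,$$
and so $e^{-L(S)}\le\frac12\mu(S)(\sqrt\delta/N)^s$. For $v\in K_S\setminus H$, inequality (11) and the failure of (6) give
$$\nu(v)\,\nu(K(v))<\frac{N^se^{-\|v\|^2/2}}{(2\pi)^{s/2}}\,e^{-L(S)+(1-\delta)\|v\|^2/2}\le\tfrac12\mu(S)\,\omega(v).$$
The integrand in (12) is thus strictly positive. By maximality, $K_S\setminus H$ has measure zero. Since $K_S$ is a convex body and $H$ is closed, $H=K_S$. ∎

### C. Proof of Lemma 3

*Step 1: construction of $K$.* The penalty is not constant, since otherwise success at $x^*=0$ would require $A^TZ=0$. For integers $t>f(0)$, let $F_t=\{f\le t\}$, and let $\rho_t$ be the radius of the largest centered ball inside $F_t$. Then $\rho_t<\infty$ and $\rho_t\to\infty$.

Let $K_t$ be $\rho_t$ times the polar of $F_t$. Then
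$$0\in K_t,\qquad\max_{u\in K_t}\|u\|=1,\qquad F_t=\{x:\Omega_{K_t}(x)\le\rho_t\}.$$
Pass to a subsequence along which $K_t$ converges in the Hausdorff metric. Its limit $K$ is compact and convex, contains $0$, and is not $\{0\}$. If $f$ is a norm, every $K_t$ is the same multiple of the dual ball.

*Step 2: a limiting certificate.* Fix a nonempty $S\in\mathcal F$. Call $v\in K_S$ *regular* if it is the unique maximizer of $\langle\cdot,x_S\rangle$ over $K_S$ for some $x$ with support exactly $S$. Take a regular $v\ne0$ and such an $x$. Then $\Omega_K(x)>0$.

For large $t$, the signal
$$x_t^*=\frac{\rho_t+2\sigma\sqrt D}{\Omega_{K_t}(x)}\,x$$
is $\beta$-strong. Use the same $(A,Z)$ for all $t$. The event $\mathcal E$ that $f$ succeeds for infinitely many $t$ has probability at least $\epsilon$.

On $\mathcal E$, let $\hat x_t=x_t^*+e_t$ be the successful solutions. Since $\Omega_{K_t}$ is 1-Lipschitz and $\|e_t\|\le\sigma\sqrt D$, we have $\hat x_t\notin F_t$. The vector $\zeta_t=A^T(Z-Ae_t)$ is a positive multiple of a subgradient of $f$ at $\hat x_t$. So $\langle\zeta_t,x'\rangle<\langle\zeta_t,\hat x_t\rangle$ for all $x'\in F_t$, including $x'=0$. Consequently
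$$u_t:=\lambda_t\zeta_t\in K_t,\qquad\lambda_t:=\rho_t/\langle\zeta_t,\hat x_t\rangle>0.$$

We have $\langle u_t,\hat x_t/\rho_t\rangle=1$ and $\hat x_t/\rho_t\to x/\Omega_K(x)$. Any subsequential limit $u$ of $u_t$ therefore maximizes $\langle\cdot,x\rangle$ over $K$. Hence $u_S=v$.

In particular, the fixed nonzero vector $v$ lies in the range of $A_S^T$ with positive probability, which forces $m\ge|S|$. Since $e_t$ is supported in $S$,
$$\lambda_t(Z-Ae_t)=\lambda_t\Pi Z+A_S(A_S^TA_S)^{-1}(u_t)_S .$$
Along the convergent subsequence we also have
$$\liminf\lambda_t\ge\lambda_0:=\frac{\|v\|}{\|A_S^TZ\|+\|A_S\|^2\sigma\sqrt D}.$$
Put $r_0=\lambda_0\Pi Z+A_S(A_S^TA_S)^{-1}v$. Passing to the limit shows that, on $\mathcal E$,
$$A_{S^c}^T(r_0+\lambda\Pi Z)\in K(v)\qquad\text{for some }\lambda\ge0.\tag{13}$$

*Step 3: inequality (9) at regular points.* Condition on $(A_S,Z)$. For $j\notin S$, put $X_j=A_j^Tr_0$ and $Y_j=A_j^T\Pi Z$. These centered Gaussian pairs are independent, and $\operatorname{Cov}(X_j,Y_j)\ge0$.

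The projection of $K(v)$ on coordinate $j$ lies in $(-\infty,w_j(v)]$ or in $[-w_j(v),\infty)$. In the first case, the event $\{X_j>w_j(v),\,Y_j\ge0\}$ rules out (13) for every $\lambda\geq0$. Its probability is at least $\frac14q(w_j(v)/\|r_0\|)$, because $Y_j$ has nonnegative conditional mean when $X_j>0$. The second case is symmetric. So the conditional probability of (13) is at most
$$\exp\Big(-\frac14\sum_{j\notin S}q\big(w_j(v)/\|r_0\|\big)\Big).$$

By orthogonality and the Cauchy–Schwarz inequality,
$$\|r_0\|^2\ge\lambda_0^2\|\Pi Z\|^2+\|v\|^4/\|A_Sv\|^2.$$
Chebyshev's inequality, Markov's inequality and the singular value bound give the following four estimates, outside an event of probability at most $5/c^2+e^{-c^2/2}\le\epsilon/2$:
$$\|A_Sv\|^2\le(m+c\sqrt m)\|v\|^2,\qquad\|\Pi Z\|^2\ge\sigma^2(m-k-c\sqrt m)_+,$$
$$\|A_S^TZ\|\le c\sigma\sqrt{mk},\qquad\|A_S\|\le\sqrt m+\sqrt k+c.$$
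Together they imply $\|r_0\|^2\ge\|v\|^2/m_e$. Hence
$$\epsilon\le\frac\epsilon2+\exp\Big(-\frac14\sum_{j\notin S}q\big(\sqrt{m_e}\,w_j(v)/\|v\|\big)\Big),$$
which is (9).

*Step 4: all points.* The set $\mathcal C=\{b\in[0,\infty)^{S^c}:\sum_jq(b_j)\le C_0\}$ is nonempty, closed and convex. Let $H$ be the set of $v\in K_S$ such that $\sqrt{m_e}\,w(v)\ge\|v\|\,b$ coordinatewise for some $b\in\mathcal C$. For $v\ne0$, membership in $H$ is equivalent to (9). Thus $H$ contains $0$ and every regular point.

Each $w_j$ is concave and upper semicontinuous, while $\|v\|$ is convex and continuous. Hence $H$ is convex and closed. Finally, $\Omega_{K_S}$ is differentiable almost everywhere, so the closed convex hull of the regular points has the same support function as $K_S$. It follows that $H=K_S$. ∎

## APPENDIX B

*Proof of Theorem 2.* Throughout, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $\sigma$ and $D$.

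### A. Sufficiency

This part does not use heredity. Fix $\delta$ with $(1-\delta)^{-10}\le1+\epsilon$. Apply Lemma 2 with $\mu(S)=|S|!\,e^{-\Lambda}$ on $\mathcal F$ and $N=\lceil\Lambda^2/k\rceil$. Since $\Lambda/k\to\infty$, all $S\in\mathcal F$ have the same value $L(S)=L=(1+o(1))\Lambda$. Thus (4) holds with
$$Q=2L/(1-\delta),\qquad p=L/N\to0,\qquad\log(1/p)=o(\Lambda).$$

Choose $h=(1-\delta)^3\sigma\sqrt{D/Q}$. For large $\Lambda$ we have $m\ge4k/\delta^2$ and
$$Q+\sigma^2/h^2\le(1-\delta)^{-7}\,2(1+1/D)L<(1-\delta)^2m.$$
The first term of $g(h)$ equals $(1-\delta)\sigma\sqrt D$. The second is $o(\sigma\sqrt D)$, because $m\ge\Lambda/D$. So $g(h)\le\sigma\sqrt D$, and Lemma 1 proves (a).

### B. Necessity

We work in a setting that includes Section III-C. Let $[n]$ be the vertex set of a rooted forest. A set is *rooted* if it contains all ancestors of its elements. It is an *antichain* if none of its elements is an ancestor of another. Assume that $\mathcal F$ consists of rooted sets and contains all rooted subsets of its members. Hereditary families correspond to the forest with no edges.

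For $R\in\mathcal F$, let $\mathcal L(R)$ count the lists $(j_1,\dots,j_t)$, $t\ge0$, of distinct indices outside $R$ such that $R\cup\{j_1,\dots,j_s\}\in\mathcal F$ for all $s\le t$. Put $\Gamma=\log\mathcal L(\emptyset)$. For hereditary families, $\Gamma=\Lambda$. We assume $\Gamma/k\to\infty$.

Suppose that $f$ succeeds with probability at least $\epsilon$ on every $\beta$-strong signal with support in $\mathcal F$. Restricting (2) to the coordinates covered by $\mathcal F$ preserves success. So we may assume that $\mathcal F$ covers $[n]$, and take $K$ from Lemma 3. We will prove
$$m_e\ge(2-o(1))\Gamma.\tag{14}$$

For $R\in\mathcal F$ and $v\in K_R$, define
$$V(v)=\max\{\|u_T\|^2:\ R\subset T\in\mathcal F,\ u\in K,\ u_R=v\}.$$
For $R=\emptyset$ this is positive, since $K\ne\{0\}$. Fix $\delta\in(0,1)$ and put $M=m_e/(2(1-\delta)^2)$.

*Step 1: replacing $\|v\|^2$ by $V(v)$ in (9).* We claim that there is $B=B(\epsilon,\delta)\ge1$ such that, whenever $V(v)>0$ and $I\subset R^c$ is an antichain,
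$$\sum_{j\in I}\exp\big(-Mw_j(v)^2/V(v)\big)\le B.\tag{$*$}$$

Let $(T,u)$ attain $V=V(v)$. For $j\in I$, let $T_j$ consist of the elements of $T$ that equal $j$ or descend from it. These sets are pairwise disjoint and avoid $R$.

At most $2/\delta$ indices have $\|u_{T_j}\|^2>\delta V/2$. The remaining indices can be split greedily into at most $2/\delta+1$ groups $I'$, each with $\sum_{j\in I'}\|u_{T_j}\|^2\le\delta V$.

For one such group, put $S=T\setminus\bigcup_{j\in I'}T_j$. This set is rooted, so it belongs to $\mathcal F$. It contains $R$ and avoids $I'$. Moreover,
$$\|u_S\|^2\ge(1-\delta)V,\qquad w_j(u_S)\le w_j(v)\quad(j\in I'),$$
the latter because fixing more coordinates can only shrink the range of $u_j$. Apply (9) at $u_S$ for each group, and use $q\le1$ for the exceptional indices. This gives
$$\sum_{j\in I}q\!\left(w_j(v)\sqrt{\frac{m_e}{(1-\delta)V}}\right)\le\frac2\delta+\Big(\frac2\delta+1\Big)C_0 .$$
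The ratio $e^{-t^2/(2(1-\delta))}/q(t)$ is bounded on $[0,\infty)$, so $(*)$ follows.

*Step 2: induction over supports.* Put
$$\psi(R)=\log\mathcal L(R)-(k-|R|)\log(2B).$$
We prove, by downward induction on $|R|$, that
$$\big(M-\psi(R)\big)V(v)\ge M\|v\|^2\quad\text{for all }v\in K_R,\qquad\text{and}\qquad\psi(R)\le M.\tag{$**$}$$

Consider the first inequality. It is immediate if $V(v)=0$, since then $v=0$. It is also immediate if $\mathcal L(R)=1$, since then $\psi(R)\le0$ and $V(v)\ge\|v\|^2$.

Otherwise, let $I=\{j\notin R:R\cup\{j\}\in\mathcal F\}$. This is an antichain, and
$$\sum_{j\in I}\mathcal L(R\cup\{j\})=\mathcal L(R)-1\ge\mathcal L(R)/2.$$
Comparing with $(*)$, we find $j\in I$ such that $R'=R\cup\{j\}$ satisfies
$$\exp\big(-Mw_j(v)^2/V(v)\big)\le2B\,\mathcal L(R')/\mathcal L(R).$$
Equivalently, $Mw_j(v)^2\ge(\psi(R)-\psi(R'))V(v)$.

By the definition of $w_j(v)$, the vector $v$ has an extension $v'\in K_{R'}$ with $|v_j'|\ge w_j(v)$. Clearly $V(v')\le V(v)$. Both parts of the induction hypothesis now give
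$$\begin{aligned}\big(M-\psi(R')\big)V(v)&\ge\big(M-\psi(R')\big)V(v')\\&\ge M\|v'\|^2\\&\ge M\|v\|^2+\big(\psi(R)-\psi(R')\big)V(v).\end{aligned}$$
Rearranging proves the first inequality in $(**)$.

The second follows from the first if some $v\in K_R$ has $V(v)>0$. If none does, then every coordinate belonging to a member $T\supset R$ of $\mathcal F$ vanishes identically on $K$. By $(*)$ for the empty support, an antichain contains at most $B$ such coordinates. So each list counted by $\mathcal L(R)$ has at most $B$ choices at every step. Hence $\mathcal L(R)\le(2B)^{k-|R|}$ and $\psi(R)\le0\le M$. This completes the induction.

At $R=\emptyset$, statement $(**)$ gives
$$m_e\ge2(1-\delta)^2\big(\Gamma-k\log(2B)\big).$$
Since $\delta$ is arbitrary and $\Gamma/k\to\infty$, this proves (14).

*Step 3: from $m_e$ to $m$.* Whenever $m_e/k\to\infty$, definition (8) gives $m/k\to\infty$ and then
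$$\frac1{m_e}\ge(1-o(1))\left[\frac1m+\frac1{(c\sqrt k+\sqrt{mD})^2}\right].$$
The second term forces $mD/k\to\infty$. Therefore
$$m\ge(1-o(1))(1+1/D)\,m_e.\tag{15}$$
Together, (14) and (15) give $m\ge(2-o(1))(1+1/D)\Gamma$. For a hereditary family with large $\Lambda$, this contradicts $m\le(1-\epsilon)m_0$ and proves (b). ∎
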